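\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\PP}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title{Tails of Regional Maxima and Averages of\\ Geostatistical $t$ Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geostatistical $t$ process divides a stationary Gaussian process on $\R^d$ by the root mean square of $\nu$ independent copies. We study its maximum and its average over a bounded region.

Suppose that the Gaussian parent has a spectral density, and that at the origin its variogram is asymptotically isotropic and regularly varying with index $2H$. If $\nu H>d$, we find the exact tail asymptotics of the maximum of the $t$ and skew-$t$ processes; the tail index is $\nu-d/H$. If $\nu H<d$, the maximum is infinite with positive probability. If $\nu H=d$, $H<1$ and the spectral density is regularly varying, an integral test decides whether the paths are continuous, and when they are, the tail of the maximum is asymptotic to an explicit slowly varying function. Limit laws on growing regions follow for continuous, positive, regularly varying spectral densities.

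Averages behave in the opposite way. For a nonnegative correlation whose spectral density is continuous, positive and of Mat\'ern-type decay with smoothness $\psi<d$, the log-tail of an average of the $t$ process is asymptotic to $-Cu^{2d/(d+2\psi)}$ for every $\nu\ge2$. For $\psi>d$ the tail is bounded below by a power. The planar version of a model fitted to Australian temperatures is exactly critical: its maximum has a tail of order $1/\log u$, while its averages have log-tails of order $-u^{4/3}$.

\medskip
\noindent\textit{Keywords:} Change of support; Critical dimension; Heavy-tailed processes; Hitting probabilities; Spatial extremes.
\end{abstract}

\section{Introduction}

Heavy-tailed spatial models are fitted to observations at a finite set of stations, but they are often used to answer questions about whole regions. Two basic examples are the probability that a threshold is exceeded somewhere in a region, and the probability that it is exceeded by the regional average.

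For a Gaussian process multiplied by a single heavy-tailed variable, as in \citet{RO06}, both quantities have the tail index of the marginal distribution. Such models cannot be identified from one realization \citep{GZ12}. A remedy is to let the multiplier vary in space, as in \citet{PS06}. Following this route, \citet{BCAM} constructed processes with exact $t$ and skew-$t$ marginals, in which the mixing process is an average of $\nu$ squared copies of a `parent' Gaussian process. They obtained the correlation functions, the mean-square properties and the bivariate $t$ density, and they fitted the $t$ process to maximum temperatures. Their results describe one or two sites at a time. The purpose of the present paper is to determine what the model says about a region.

For smooth parents, the same ratio is the $t$ field of brain imaging. Its high excursions were studied by \citet{W94} and \citet{C99}, and refined approximations were recently obtained by \citet{Ch27}. These works use Euler characteristics or the Kac--Rice formula and require at least twice differentiable paths. They do not apply to the exponential correlation, or to the other rough correlations that are common in geostatistics.

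A large value of the $t$ process occurs where the vector of the $\nu$ Gaussian copies is close to the origin. For a parent with Hurst index $H$ on $\R^d$, the difficult case is the critical dimension $\nu=d/H$. For planar Brownian motion, the probability of visiting a small disc is known precisely through the Markov property \citep{S64}. For non-Markov fields, covering arguments show that points are not hit \citep{T98,DMX17}, but they do not give the asymptotics of this probability. \citet{HLX26} proved an integral test for the polarity of points when the variogram is a power times a power of the logarithm, and they expect it to hold for their general class of regularly varying variograms.

We obtain three groups of results. First, we find the exact asymptotics of the probability that the mixing process comes close to zero. This is done for $\nu H>d$ under a regularly varying variogram, and in the critical dimension, with an explicit constant, when $H<1$ and the spectral density is regularly varying. For the latter class of stationary fields, the integral test for polarity of the origin is a consequence. Second, we deduce the tail of the regional maximum of the (skew) $t$ process and, for a continuous and positive spectral density with regularly varying decay, its limit law on growing regions. The tail index is $\nu-d/H$ instead of $\nu$, and at criticality no moment of positive order is finite. Third, for nonnegative correlations of Mat\'ern type with smoothness $\psi<d$, we show that averaging removes the polynomial tail altogether, and we identify the logarithmic asymptotics of the tail that remains. Averaging does not have this effect when $\psi>d$.

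Our treatment of $\nu H>d$ follows the sojourn method of \citet{B92}; small values of the norm of a one-parameter Gaussian process were studied by \citet{A96}. In the critical case we use an analogy with critical branching processes, and in particular with the size-biasing proof of the Kolmogorov--Yaglom theorem in \citet{LPP95}. Moment computations lead to an exponential law, as in \citet{KR53} and, for fractional Brownian motion, \citet{KK97}. Moments cannot exclude very short visits to a small ball, however, and so they give only a lower bound for the hitting probability. The main step is to exclude these visits. We compute the limiting probability that a wide annulus carries a negligible sojourn, and we multiply these probabilities over many annuli using the Gaussian H\"older inequality of \citet{CDP15}. For averages we combine scaling with superadditivity, in the spirit of \citet{LL98} and \citet{CLRS11}.

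The paper has the following structure. Section \ref{sec:2} recalls the model and states the results on maxima. Section \ref{sec:3} deals with averages. Section \ref{sec:4} specializes the results to the usual correlation models and to the model fitted to Australian temperatures. Section \ref{sec:5} lists what remains open. Proofs are collected in the Appendix.

\section{Regional maxima of the (skew) $t$ process}\label{sec:2}

Let $G=\{G(s),s\in\R^d\}$ be a stationary Gaussian process with zero mean, unit variance and correlation
\[
\rho(h)=\int_{\R^d}e^{i\xi\cdot h}f(\xi)\,d\xi .
\]
Under each of our assumptions $G$ has a continuous version, which we always use. For a positive integer $\nu$, let $G_0,G_1,\dots,G_\nu$ be further independent copies of $G$, and set $Z=(G_1,\dots,G_\nu)$. The mixing process of \citet{BCAM} is $|Z|^2/\nu$. Their standard $t$ and skew-$t$ processes are
\begin{equation}\label{model}
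Y(s)=\frac{\sqrt\nu\,G(s)}{|Z(s)|},\qquad
S(s)=\frac{\sqrt\nu\,U(s)}{|Z(s)|},\qquad
U=\eta|G_0|+\sqrt{1-\eta^2}\,G,
\end{equation}
where $|\eta|<1$ and $U$ is the skew-Gaussian process of \citet{ZE10}. Thus $S=Y$ when $\eta=0$. Both processes are set to zero where $Z$ vanishes.

We write $|A|$ for the volume of a set $A$. A \emph{region} is a bounded Borel set $D\subset\R^d$ with $|D|>0$ and $|\partial D|=0$, and $M(D)=\sup_{s\in D}S(s)$ is the regional maximum. The following conditions will be used.

\begin{itemize}
\item[(A1)] $2(1-\rho(h))\sim v^2(|h|)$ as $h\to0$, where $v$ is regularly varying at zero with index $H\in(0,1]$. Without loss of generality, $v$ is continuous and strictly increasing on $[0,1]$.
\item[(A2)] (A1) holds with $H<1$, and $f(\xi)\sim c\,|\xi|^{-d}v^2(1/|\xi|)$ as $|\xi|\to\infty$, for some $c>0$.
\item[(A3)] $f$ is continuous and strictly positive, and at infinity it is asymptotic to a regularly varying function of $|\xi|$.
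\end{itemize}

Under (A1), define
\begin{equation}\label{tau}
r_\eps=v^{-1}(\eps),\qquad
\tau(r)=\int_{r<|h|<1}\frac{dh}{v(|h|)^{\nu}},\qquad
\tau_\eps=\tau(r_\eps).
\end{equation}
The integral $\tau(0)$ is finite if $\nu H<d$ and infinite if $\nu H>d$. Either can happen when $\nu H=d$. Let $c_\nu$ be $(2\pi)^{-\nu/2}$ times the volume of the unit ball of $\R^\nu$. Finally, let $\Xi:\R^d\to\R^\nu$ be a fractional Brownian field: its components are independent centred Gaussian processes that vanish at $0$ and have increments of variance $|s-t|^{2H}$.

The first theorem describes the small values of the mixing process.

\begin{theo}\label{thm:hit}
Assume (A1) and let $D$ be a region. In each of the two cases below,
\begin{equation}\label{hit}
\PP\Big(\inf_{s\in D}|Z(s)|<\eps\Big)\sim|D|\,p(\eps),\qquad\eps\to0 .
\end{equation}
\begin{enumerate}
\item[a)] $\nu H>d$. Here $p(\eps)=\mathcal K\,\eps^\nu r_\eps^{-d}$, where
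\[
\mathcal K=(2\pi)^{-\nu/2}\int_{|z|<1}\E\left[\frac1{|\{s\in\R^d:|z+\Xi(s)|<1\}|}\right]dz\in(0,\infty).
\]
\item[b)] $\nu H=d$, (A2) holds and $\tau(0)=\infty$. Here $p(\eps)=2/\tau_\eps$.
\end{enumerate}
In case b), conditionally on the event in \eqref{hit}, the variable
\[
\frac{2\,|\{s\in D:|Z(s)|<\eps\}|}{c_\nu\,\eps^\nu\,\tau_\eps}
\]
converges in distribution to a standard exponential variable.
\end{theo}

We now turn to the (skew) $t$ process itself.

\begin{theo}\label{thm:max}
Assume (A1) and let $D$ be a region.
\begin{enumerate}
\item[a)] If $\tau(0)<\infty$, then $\PP(M(D)=\infty)>0$ and $S$ has no continuous version.
\item[b)] In both cases of Theorem \ref{thm:hit}, $S$ has continuous paths almost surely. With $\kappa=\nu-d/H$,
\begin{equation}\label{maxtail}
\PP(M(D)>u)\sim|D|\,\Psi(u),\qquad
\Psi(u):=\E\big[U(0)^\kappa\,;\,U(0)>0\big]\;p(\sqrt\nu/u),
\end{equation}
as $u\to\infty$. The function $\Psi$ is regularly varying with index $-\kappa$.
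\end{enumerate}
\end{theo}

{\bf Remark 1}: Under (A2), the theorem shows that $S$ has continuous paths if and only if
\[
\int_{|h|<1}(1-\rho^2(h))^{-\nu/2}\,dh=\infty .
\]
By contrast, $S$ is mean-square continuous for every $\nu>2$ \citep{BCAM}. Part a) follows from the classical second moment argument and is included for completeness.

\medskip
{\bf Remark 2}: For the $t$ process the expectation in \eqref{maxtail} equals $2^{\kappa/2-1}\Gamma((\kappa+1)/2)/\sqrt\pi$. In the critical case $\kappa=0$, and for every $\eta$ we obtain
\begin{equation}\label{crit}
\PP(M(D)>u)\sim\Big(1+\frac2\pi\arcsin\eta\Big)\frac{|D|}{\tau_{1/u}} .
\end{equation}
This tail is slowly varying. The maximum is finite almost surely, but it has no finite moment of positive order.

\medskip
The next result concerns increasing domains.

\begin{theo}\label{thm:limit}
In either case of Theorem \ref{thm:hit}, assume also (A3). If $u_T\to\infty$ and $T^d\Psi(u_T)\to x\in(0,\infty)$ as $T\to\infty$, then
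\[
\PP\big(M([0,T]^d)\le u_T\big)\longrightarrow e^{-x}.
\]
\end{theo}

When $\nu H>d$, the rescaled maximum therefore converges to a Fr\'echet law with index $\nu-d/H$. When $\nu H=d$ and $v(r)$ is asymptotic to a multiple of $r^H$, it is $T^{-d}\log M([0,T]^d)$ that has a Fr\'echet limit, with index one.

\section{Regional averages of the $t$ process}\label{sec:3}

For $\nu\ge2$ the marginal mean is finite, so $\int_DY(s)\,ds$ is well defined even when the paths are unbounded. A narrow peak may contribute very little to this integral. The following theorem shows that the polynomial tail then disappears.

\begin{theo}\label{thm:avg}
Let $\nu\ge2$ and let $D$ be a region. Assume that $\rho\ge0$, and that (A3) holds with $f(\xi)\sim c_0|\xi|^{-d-2\psi}$ for some $c_0,\psi>0$.
\begin{enumerate}
\item[a)] If $\psi<d$, there is a constant $\mathcal C\in(0,\infty)$, depending only on $d$, $\psi$ and $\nu$, such that
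\begin{equation}\label{avg}
\log\PP\Big(\int_DY(s)\,ds>u\Big)\sim-\,\mathcal C\left(\frac{c_0\,u^2}{\nu\,\mathcal N_D^2}\right)^{d/(d+2\psi)},\qquad u\to\infty,
\end{equation}
where
\[
\mathcal N_D^2=\sup\left\{\int_D\!\int_D\rho(s-t)\,w(s)w(t)\,ds\,dt\ :\ w\ge0,\ \int_Dw^{d/\psi}\le1\right\}.
\]
\item[b)] If $\psi>d$, there is $C<\infty$ such that $\PP(\int_DY(s)\,ds>u)\ge u^{-C}$ for all large $u$.
\end{enumerate}
\end{theo}

{\bf Remark 3}: The exponent $2d/(d+2\psi)$ does not depend on $\nu$. All moments of a regional average are finite when $\psi<d$, and its tail is lighter than exponential when $\psi<d/2$. The constant $\mathcal C$ is defined by \eqref{Ldef} and \eqref{Cdef} in the Appendix.

\section{Examples and application to a temperature model}\label{sec:4}

The Mat\'ern correlation with scale $\alpha$ and smoothness $\psi$ is positive, and its spectral density is proportional to $(\alpha^{-2}+|\xi|^2)^{-d/2-\psi}$. It satisfies (A1) with $H=\min(\psi,1)$, it satisfies (A2) when $\psi<1$, and it always satisfies the spectral assumption of Theorem \ref{thm:avg}.

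The same statements hold for the Generalized Wendland correlation with smoothness $\psi_0\ge0$ and power $\delta>(d+1)/2+\psi_0$, on setting $\psi=\psi_0+1/2$. The spectral asymptotics are given by \citet{BFFP19}. The density is strictly positive because this correlation is a scale mixture, with positive weight at all smaller scales, of the one with $\delta=(d+1)/2+\psi_0$.

Table \ref{tab} displays the results for the exponential correlation in the plane, where $d/H=4$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\nu$ & One site & Regional maximum & Regional average\\
\midrule
$3$ & $u^{-3}$ & does not tend to zero & $\exp\{-(C+o(1))u^{4/3}\}$\\
$4$ & $u^{-4}$ & $1/\log u$ & $\exp\{-(C+o(1))u^{4/3}\}$\\
$\ge5$ & $u^{-\nu}$ & $u^{-(\nu-4)}$ & $\exp\{-(C+o(1))u^{4/3}\}$\\
\bottomrule
\end{tabular}
\caption{Order of the probability of exceeding $u$, for the $t$ process on $\R^2$ with $\rho(h)=e^{-|h|/\alpha}$. The constant $C$ depends on $\nu$, $\alpha$ and the region.}\label{tab}
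\end{table}

For maximum temperatures in Australia, \citet{BCAM} selected $\nu=4$. One of their two parent models is exponential, with an estimated scale $\alpha\approx58.6$ km. They used great-circle distance; we consider the planar process with the same parameters. Here $v^2(r)=2r/\alpha$, so that $\tau(r)=\frac12\pi\alpha^2\log(1/r)$ and $\tau_\eps\sim\pi\alpha^2\log(1/\eps)$. Equation \eqref{crit} and Theorem \ref{thm:limit} give, for $y>0$,
\[
\PP(M(D)>u)\sim\frac{|D|}{\pi\alpha^2\log u},\qquad
\PP\left(M([0,T]^2)\le\exp\Big\{\frac{yT^2}{\pi\alpha^2}\Big\}\right)\longrightarrow e^{-1/y}.
\]
Their Wendland fit, with $\psi_0=0$ and $\delta=5$, is also critical. The same formulas apply with $\alpha$ replaced by one fifth of its support radius.

For a square of side $1000$ km we have $T^2/(\pi\alpha^2)\approx93$. Taken at face value, the limit law puts the median of the largest standardized residual near $10^{58}$. We have no error bound at finite $T$, so this figure is only an indication. The results do not affect the use of the model at a fixed set of stations. They do show that a good fit at the stations is no guarantee of reasonable regional extremes.

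\section{Concluding remarks}\label{sec:5}

In the (skew) $t$ process, the degrees of freedom and the smoothness of the parent jointly determine the size of regional extremes. Under (A1), a tail index $\kappa>0$ for the maximum corresponds to $\nu=\kappa+d/H$. Under the assumptions of Theorem \ref{thm:avg} with $\psi<d$, no choice of $\nu\ge2$ gives regional averages of the $t$ process a polynomial tail.

Several cases are not covered. We have not treated the critical dimension with $\tau(0)=\infty$ when (A2) fails, which includes $H=1$, nor processes on the sphere. For averages, the boundary case $\psi=d$ and the exact tail index for $\psi>d$ remain open. The constant in the critical case is explicit, but we have no general closed form for $\mathcal K$ or $\mathcal C$.

\appendix
\section{Appendix}

\subsection{Preliminaries}

The letters $C,c$ denote positive constants that may change from line to line, and $B(r)$ is the open ball of radius $r$ about the origin. For regular variation we refer to \citet{BGT87}. We often use Potter's bounds: for every $\gamma>0$,
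\[
c\,(t/r)^{H-\gamma}\le v(t)/v(r)\le C\,(t/r)^{H+\gamma},\qquad0<r\le t\le1,
\]
together with their analogues for other regularly varying functions. We also use the following published inequalities.

\begin{itemize}
\item \emph{Gaussian H\"older inequality} \citep[Theorem 1]{CDP15}. Let $X_1,\dots,X_n$ be jointly Gaussian centred vectors and let $q>0$. Suppose that $\Var\sum_il_i(X_i)\le q\sum_i\Var l_i(X_i)$ for all linear functionals $l_i$. Then, for nonnegative measurable $F_i$,
\begin{equation}\label{cdp}
\E\prod_iF_i(X_i)\le\prod_i\big(\E F_i(X_i)^q\big)^{1/q}.
\end{equation}
If the variance inequality is reversed, so is \eqref{cdp}. By truncation and martingale convergence, the $X_i$ may be restrictions of a continuous Gaussian process to given sets.
\item \emph{Anderson's inequality} \citep{A55}. Adding an independent vector to a centred Gaussian vector does not increase the probability of a symmetric convex set.
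\item \emph{Gaussian correlation inequality} \citep{R14}. Under a centred Gaussian law, $\PP(A\cap A')\ge\PP(A)\PP(A')$ for closed symmetric convex sets $A,A'$.
\end{itemize}

Assume (A1). We write $\PP_y$ and $\E_y$ for conditioning on $Z(0)=y$. Under $\PP_y$,
\[
Z(s)=\rho(s)\,y+X(s),
\]
where the components $X_1,\dots,X_\nu$ of $X$ are independent copies of $G(s)-\rho(s)G(0)$. Potter's bounds, Dudley's entropy bound and Borell's inequality give $\PP(\sup_{B(r)}|X|>x\,v(r))\le Ce^{-cx^2}$ for $r\le1/2$. For small $r$ we have $\rho\ge1/2$ on $B(r)$, and hence
\begin{equation}\label{crude}
\PP_{v(r)z}\Big(\inf_{B(r)}|Z|\le v(r)\Big)\le Ce^{-c|z|^2},\qquad
\PP\Big(\inf_{B(r)}|Z|\le v(r)\Big)\le Cv(r)^\nu .
\end{equation}
The second bound follows from the first by integration over $z$.

Let $\Ex=\{s:|Z(s)|<\eps\}$ and $V(A)=|\Ex\cap A|$. By Fubini's theorem and stationarity, for measurable $g\ge0$,
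\begin{equation}\label{palm}
\E\big[V(D)\,g(V(D))\big]=\frac{\eps^\nu}{(2\pi)^{\nu/2}}\int_D\int_{|z|<1}e^{-\eps^2|z|^2/2}\,\E_{\eps z}\big[g(V(D-s))\big]\,dz\,ds .
\end{equation}
Bounding the conditional density of $Z(h)$ by its maximum, we also have
\begin{equation}\label{mean}
\E_yV(A)\le c_\nu\eps^\nu\int_A(1-\rho^2(h))^{-\nu/2}\,dh .
\end{equation}
Here $1-\rho^2(h)\sim v^2(|h|)$ at the origin. Moreover, $|\rho(h)|<1$ for $h\ne0$, because $G$ has a spectral density.

In the proof of \eqref{hit}, the lower bound will be obtained for all regions. It suffices to prove the upper bound for closed cubes, since a region $D$ can be covered by finitely many cubes of total volume arbitrarily close to $|D|$.

\subsection{Proof of Theorem \ref{thm:hit}, case a)}

\begin{proof}
Put $N(A)=r_\eps^{-d}V(A)$ and $N_z=|\{s:|z+\Xi(s)|<1\}|$. For $|z|<1$, the variable $N_z$ is positive by continuity, and it has finite mean because $\nu H>d$.

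Under $\PP_{\eps z}$, the process $Z(r_\eps\,\cdot)/\eps$ converges in law to $z+\Xi$, locally uniformly. Indeed, means and covariances converge by (A1), and Potter's bounds give tightness. By \eqref{mean} and Potter's bounds, for a small $\gamma>0$,
\[
\limsup_{\eps\to0}\E_{\eps z}N\big((D-s)\setminus B(Kr_\eps)\big)\le C\int_{|t|>K}|t|^{-\nu(H-\gamma)}dt,
\]
which tends to zero as $K\to\infty$. The set $\{|z+\Xi|=1\}$ has volume zero almost surely. Hence $N(D-s)\to N_z$ in law for every interior point $s$ of $D$.

Apply \eqref{palm} with the bounded continuous function $\min(1/N,1/a)$, where $a>0$:
\begin{equation}\label{bulka}
\frac{\E\min(1,N(D)/a)}{\eps^\nu r_\eps^{-d}}\longrightarrow
\frac{|D|}{(2\pi)^{\nu/2}}\int_{|z|<1}\E\min(1/N_z,1/a)\,dz .
\end{equation}
The right side increases to $|D|\mathcal K$ as $a\downarrow0$, which gives the lower bound in \eqref{hit}. Covering $D$ by $Cr_\eps^{-d}$ balls of radius $r_\eps$ and using \eqref{crude}, we also see that $\mathcal K<\infty$.

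For the upper bound let $D$ be a cube. Equation \eqref{bulka} bounds $\PP(N(D)>a)$, so it remains to treat the event $\{\Ex\cap D\ne\emptyset,\ N(D)\le a\}$. Divide $D$ into congruent cubes of side asymptotic to $r_\eps/\sqrt d$. Take a union bound over these cubes and condition on the value of $Z$ at each centre. Let $I$ be the centred closed cube of side $1/\sqrt d$. The set of continuous paths $w$ on $I$ with $\min|w|\le1$ and $|\{|w|<1\}|\le a$ is closed. Weak convergence, with the domination provided by \eqref{crude}, therefore gives
\begin{multline*}
\limsup_{\eps\to0}\frac{\PP(\Ex\cap D\ne\emptyset,\ N(D)\le a)}{\eps^\nu r_\eps^{-d}}\\
\le C\int_{\R^\nu}\PP\Big(\min_I|z+\Xi|\le1,\ |\{s\in I:|z+\Xi(s)|<1\}|\le a\Big)dz .
\end{multline*}
The integral is finite. As $a\downarrow0$ it decreases to the expected volume of the set of points $z$ at distance exactly one from the compact set $-\Xi(I)$. A positive level set of a distance function has volume zero, so the limit vanishes.
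\end{proof}

\subsection{Proof of Theorem \ref{thm:hit}, case b)}

We need three lemmas. The first describes $X$ near the origin. Its part (i) is strong local nondeterminism in the sense of \citet{P78}.

\begin{lem}\label{lem:gauss}
Assume (A2) and put $\beta=\frac12\min(H,1-H)$. There are $r_*>0$ and $L_*>1$ with the following properties.
\begin{enumerate}
\item[(i)] For $s,s_1,\dots,s_k\in B(r_*)$ and $s_0=0$,
\[
\Var\big(X_1(s)\mid X_1(s_1),\dots,X_1(s_k)\big)\ge c\,v^2\big(\min_{0\le j\le k}|s-s_j|\big).
\]
\item[(ii)] Uniformly over points of $B(r)$ as $r\to0$, the normalized increments $(X_1(s)-X_1(t))/v(|s-t|)$ have variance $1+o(1)$. Two of them whose lags differ by a factor at least $L$ have covariance $o(1)+O(L^{-\beta/2})$.
\item[(iii)] Let $A_i=\{r_i\le|s|<R_i\}$ be finitely many annuli in $B(r_*)$ with $R_{i+1}\le r_i/L_*$. If the event $F_i$ depends only on $X$ restricted to $A_i$, then $\PP(\bigcap_iF_i)\le\prod_i\PP(F_i)^{10/11}$.
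\end{enumerate}
\end{lem}

\begin{proof}
Fix a nonzero radial function $\varphi\ge0$ in $C_c^\infty(B(1))$. For a finitely supported signed measure $\mu$, set
\[
K_\mu(x,t)=\int\varphi\Big(\frac{x-s}t\Big)\mu(ds),\qquad
Q(\mu)=\int_0^1\!\int_{\R^d}K_\mu(x,t)^2\,dx\,\frac{v^2(t)}{t^{d+1}}\,dt .
\]
Write $Q(\mu,\mu')$ for the associated bilinear form, and $Q_{<a}$, $Q_{>a}$ for the parts with $t<a$ and $t>a$. By Plancherel's theorem, $Q(\mu)=\int|\hat\mu|^2\tilde f$, where
\[
\tilde f(\xi)=(2\pi)^{-d}\int_0^1v^2(t)\,t^{d-1}|\hat\varphi(t\xi)|^2dt .
\]
This function is continuous and positive, and by regular variation it is asymptotic to a multiple of $|\xi|^{-d}v^2(1/|\xi|)$. We normalize $\varphi$ so that $\tilde f\sim f$ at infinity.

Potter's bounds give $1/\tilde f(\xi)\le Cr^{-d}v(r)^{-2}(1+r|\xi|)^{d+2}$ for $r\le1$. By the Cauchy--Schwarz inequality in the frequency domain, for $g\in C_c^\infty(B(2))$ and any $s'$,
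\begin{equation}\label{dual}
\Big|\int g\Big(\frac{s-s'}r\Big)\mu(ds)\Big|\le C\,\|g\|_{C^{d+2}}\,\frac{Q(\mu)^{1/2}}{v(r)} .
\end{equation}
Fix $\chi\in C_c^\infty(B(2))$ equal to one on $B(1)$.

\emph{Comparison with $X_1$.} Let $\mu$ have total mass zero and support in $B(r)$. Apply \eqref{dual} to $g(s)=(e^{ir\xi\cdot s}-1)\chi(s)$. On any bounded set of frequencies this gives $|\hat\mu(\xi)|\le C\,r\,v(r)^{-1}Q(\mu)^{1/2}$, and $r/v(r)\to0$ because $H<1$. At high frequencies, $f/\tilde f\to1$ and $f$ has small total mass. Consequently, uniformly in $\mu$ as $r\to0$,
\[
\Var\int G\,d\mu=(1+o(1))Q(\mu),\qquad\Cov\Big(\int G\,d\mu,\,G(0)\Big)=o\big(Q(\mu)^{1/2}\big).
\]
It follows that
\begin{equation}\label{compare}
\Var\int X_1\,d\mu=(1+o(1))\Var\int G\,d\mu=(1+o(1))\,Q(\mu).
\end{equation}
Since $X_1(0)=0$, every linear combination of values of $X_1$ can be written with a measure of mass zero, by adding an atom at the origin. Part (i) now follows from \eqref{dual}, applied to a bump at $s$ whose support avoids $s_0,\dots,s_k$.

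\emph{Large and small scales.} Let $\mu$ have mass zero and support in a ball of radius $R$, which we may centre at the origin. For $t\ge R$, apply \eqref{dual} with $r=R$ to $g(s)=[\varphi((x-Rs)/t)-\varphi(x/t)]\chi(s)$. We obtain
\[
|K_\mu(x,t)|\le C\,(R/t)\,Q(\mu)^{1/2}/v(R),
\]
and $K_\mu(x,t)=0$ for $|x|>2t$. Integration and Potter's bounds give the first of the estimates
\begin{equation}\label{scales}
Q_{>a}(\mu)\le C(R/a)^{2\beta}Q(\mu)\quad(R\le a\le1),\qquad Q_{<a}(\delta_s)\le Cv^2(a).
\end{equation}
The second is immediate from the definition of $Q$.

For (ii), the assertion on variances follows from \eqref{compare} and (A1). Let $\mu,\mu'$ be differences of two unit masses, with lags $l$ and $l'\le l/L$, and put $a=\sqrt{ll'}$. By \eqref{scales} and $Q(\mu)\ge cv^2(l)$,
\[
|Q(\mu,\mu')|\le\sqrt{Q_{<a}(\mu)Q(\mu')}+\sqrt{Q(\mu)Q_{>a}(\mu')}\le CL^{-\beta/2}\sqrt{Q(\mu)Q(\mu')} .
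\]
Polarization of \eqref{compare} completes (ii).

For (iii), let $\mu_i$ have mass zero and support in $A_i\cup\{0\}$. Fix $j>i$ and put $a=\sqrt{R_jr_i}$. If $L_*\ge9$, then $3a\le r_i$. For $t<a$, the function $K_{\mu_j}(\cdot,t)$ is supported in $B(2a)$, and on that ball $K_{\mu_i}(x,t)=\mu_i(\{0\})\varphi(x/t)$. Moreover, $|\mu_i(\{0\})|\le CQ(\mu_i)^{1/2}/v(r_i)$ by \eqref{dual}. Using \eqref{scales} for both ranges of $t$, we find
\[
\frac{|Q(\mu_i,\mu_j)|}{\sqrt{Q(\mu_i)Q(\mu_j)}}\le C\frac{v(a)}{v(r_i)}+C\Big(\frac{R_j}a\Big)^\beta\le CL_*^{-(j-i)\beta/2}.
\]
Summing gives $Q(\sum\mu_i)\le(1+CL_*^{-\beta/2})\sum Q(\mu_i)$. By \eqref{compare}, for large $L_*$ and small $r_*$, the hypothesis of \eqref{cdp} holds for $X_1$ with $q=11/10$. It then holds for $X$, whose components are independent. Apply \eqref{cdp} to the indicators of the $F_i$.
\end{proof}

For the rest of this subsection we are in case b). The function $\ell(t)=t^dv(t)^{-\nu}$ is slowly varying. Let $\omega_d$ be the area of the unit sphere of $\R^d$, and define
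\[
\Lambda(A)=\frac{V(A)}{c_\nu\eps^\nu},\qquad
\ell_\eps=\ell(r_\eps)=r_\eps^d\eps^{-\nu},\qquad
b(r)=\tau_\eps-\tau(r)=\omega_d\int_{r_\eps}^r\ell(t)\frac{dt}t .
\]
By Karamata's theorem, $\tau$ is slowly varying and $\tau_\eps/\ell_\eps\to\infty$. We note that
\begin{equation}\label{thin}
\sup_{r_\eps\le t\le R}\ell(t)=o(b(R))\qquad\text{if }R\to0\text{ and }b(R)/\ell_\eps\to\infty .
\end{equation}
To see this, fix $K>1$ and use the uniform convergence theorem for slowly varying functions. For $t\le Kr_\eps$ we eventually have $\ell(t)\le2\ell_\eps$. For $t>Kr_\eps$, integration over $[t/K,t]$ eventually gives $b(R)\ge\frac12\omega_d\ell(t)\log K$. As $K$ is arbitrary, \eqref{thin} follows.

The second lemma gives the limit law of the sojourn in an annulus.

\begin{lem}\label{lem:annulus}
Consider a sequence of parameters with $r_\eps\le r<R\to0$ and
\[
b(R)/\ell_\eps\to\infty,\qquad b(r)/b(R)\to1-\vartheta,\qquad|y|/v(r)\to0,
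\]
where $\vartheta\in(0,1]$. Let $A=\{r\le|s|<R\}$. Under $\PP_y$, the variable $2\Lambda(A)/b(R)$ converges in law to a sum of $J$ independent standard exponential variables, where $J$ is an independent binomial $(2,\vartheta)$ variable.
\end{lem}

\begin{proof}
Write $b=b(R)$ and fix $k\ge1$. Then $\E_y\Lambda(A)^k=\int_{A^k}P(s_1,\dots,s_k)\,ds_1\cdots ds_k$, where
\[
P(s_1,\dots,s_k)=(c_\nu\eps^\nu)^{-k}\,\PP_y(s_1,\dots,s_k\in\Ex).
\]
Put $s_0=0$ and $d_i=\min_{j<i}|s_i-s_j|<R$. Successive conditioning and Lemma \ref{lem:gauss}(i) give
\begin{equation}\label{Pbound}
P\le C\prod_{i=1}^kv(\max(d_i,r_\eps))^{-\nu}.
\end{equation}
Consider the measure $v(\max(|h|,r_\eps))^{-\nu}dh$ on $B(R)$. Its total mass is $(1+o(1))b$. For fixed $K$, by \eqref{thin}, it gives mass $o(b)$ to $B(Kr_\eps)$ and, uniformly in $t$, to each shell $\{t/K\le|h|\le Kt\}$. We call this the shell estimate.

\emph{Step 1: separated configurations.} Fix $L\ge10$. Call $k$ numbers \emph{$L$-separated} if they lie in $(r_\eps,R)$ and each differs by a factor at least $L$ from the others and from $r_\eps$, $r$ and $R$. A \emph{parent map} assigns an index $\pi(i)\in\{0,\dots,i-1\}$ to each $i\in\{1,\dots,k\}$. It defines the variables $h_i=s_i-s_{\pi(i)}$, and this change of variables has Jacobian one. Let $\Omega_\pi$ be the set of configurations for which the $|h_i|$ are $L$-separated and
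\begin{equation}\label{order}
|h_i|>r\ \text{ if }\pi(i)=0,\qquad|h_i|<|h_{\pi(i)}|\ \text{ if }\pi(i)\ge1 .
\end{equation}
On $\Omega_\pi$, the norm of a signed sum of distinct $h_i$ is within a factor two of the norm of its largest term. In particular $\Omega_\pi\subset A^k$.

The sets $\Omega_\pi$ are disjoint. Suppose that a configuration lies in $\Omega_\pi\cap\Omega_{\pi'}$, and let $i$ be the first index at which the maps differ, say $j=\pi(i)>\pi'(i)=j'$. The tree path from $j$ to $j'$ contains the edge from $j$ to its parent, and $|h_j|>|h_i|$. Hence $h_i'=h_i+(s_j-s_{j'})$ has norm within a factor two of some $|h_l|=|h_l'|$ with $l<i$. This contradicts the separation for $\pi'$.

Next, a configuration in $A^k$ whose $d_i$ are $2L$-separated belongs to some $\Omega_\pi$. We construct $\pi$ inductively so that $d_i\le|h_i|\le2d_i$. Start at an earlier point nearest to $s_i$, and follow the parents until the first index $j$ with $j=0$ or $d_j>d_i$. Set $\pi(i)=j$. Each traversed edge has length at most $2d_l$ with $d_l<d_i$, so by separation their total length is less than $d_i$. Thus $d_i\le|h_i|\le2d_i$. The $|h_i|$ are therefore $L$-separated, and \eqref{order} holds; for $\pi(i)=0$ we use $|s_i|\ge r$.

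For the remaining configurations, use \eqref{Pbound} and take as variables the displacements from nearest earlier points. There are at most $k!$ choices of these points. By the shell estimate,
\[
\int_{A^k\setminus\bigcup_\pi\Omega_\pi}P=o(b^k).
\]

\emph{Step 2: the integrand on $\Omega_\pi$.} Let $\zeta_i=(X(s_i)-X(s_{\pi(i)}))/v(|h_i|)$. By Lemma \ref{lem:gauss}(ii), the covariance matrix of $(\zeta_1,\dots,\zeta_k)$ differs from the identity by $o(1)+O(L^{-\beta/2})$. Suppose that all $|Z(s_i)|<\eps$. Since $|\rho(s)-\rho(t)|\le Cv(|s-t|)$, we then have
\[
|\zeta_i|\le\frac{2\eps}{v(Lr_\eps)}+\frac{|y|}{v(r)}+C|y|=2L^{-H}+o(1).
\]
The Gaussian density of the $\zeta_i$ is thus evaluated near the origin. Uniformly on $\Omega_\pi$,
\[
P=(1+e)\prod_iv(|h_i|)^{-\nu},
\]
where $\limsup|e|$ along the sequence tends to zero as $L\to\infty$.

\emph{Step 3: summation.} The map $h\mapsto b(|h|)$ sends the measure $v(|h|)^{-\nu}dh$ on $\{r_\eps<|h|<R\}$ to Lebesgue measure on $(0,b)$. By the shell estimate, dropping the separation constraint changes each integral by $o(b^k)$. We now sum over $\pi$, counting for each $i$ the parents allowed by \eqref{order}, and let $L\to\infty$. This gives
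\[
\frac{\E_y\Lambda(A)^k}{b^k}\longrightarrow\int_{(0,1)^k}\prod_{i=1}^k\Big(\mathbf 1_{\{x_i>1-\vartheta\}}+\#\{1\le j<i:x_j>x_i\}\Big)dx .
\]
Regard the $x_i$ as independent uniform variables. The number $m$ of them above $1-\vartheta$ is binomial $(k,\vartheta)$. For the $n$-th largest $x_i$, count the larger values that have a smaller index. These counts are uniform on $\{0,\dots,n-1\}$, independent of each other and independent of the ordered values. The integral therefore equals
\[
\E\prod_{n=1}^k\Big(\mathbf 1_{\{n\le m\}}+\frac{n-1}2\Big)=\frac{(k-1)!}{2^k}\E[m(m+1)]
=\frac{\vartheta^2(k+1)!+2\vartheta(1-\vartheta)\,k!}{2^k}.
\]
The numerator is the $k$-th moment of the stated limit law, which is determined by its moments.
\end{proof}

Set $\delta=\tau_\eps^{-2}$. Since $\tau$ is slowly varying, $\tau(\delta)\le\delta^{-1/4}=\tau_\eps^{1/2}$ for small $\eps$. Hence
\begin{equation}\label{delta}
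\delta>r_\eps,\qquad\tau(\delta)=o(\tau_\eps),\qquad b(\delta)\sim\tau_\eps .
\end{equation}
The third lemma shows that short sojourns are unlikely. What matters is that the exponent exceeds one.

\begin{lem}\label{lem:lower}
For all small $\eps$, all $z\in\R^\nu$ and all $m\ge0$,
\[
\PP_{\eps z}\big(\Lambda(B(\delta))\le m\big)\le C\left(\frac{m+\ell_\eps(1+|z|)}{\tau_\eps}\right)^{5/3}.
\]
\end{lem}

\begin{proof}
Since $20/11>5/3$, we can fix $L>2$ with $(5L^{-2})^{10/11}\le L^{-5/3}$. Put $b_i=L^{-i}b(\delta)$ for $i\ge0$. Define the annuli $A_i=\{r_i\le|s|<R_i\}\subset B(\delta)$ by
\[
b(R_i)=b_i,\qquad b(r_i)=2b_{i+1}.
\]
For $1-\vartheta=2/L$, the limit law in Lemma \ref{lem:annulus} has an atom of mass $4L^{-2}$ at zero. Choose $a>0$ so that this law gives mass less than $5L^{-2}$ to $[0,2a]$.

We claim that there is $K\ge1/a$ such that, for small $\eps$, the condition $b_i\ge K\ell_\eps(1+|z|)$ implies
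\begin{equation}\label{block}
R_{i+1}\le r_i/L_*,\qquad\PP_{\eps z}(\Lambda(A_i)\le ab_i)\le5L^{-2}.
\end{equation}
Otherwise \eqref{block} would fail along a sequence with $\eps\to0$ and $b_i/(\ell_\eps(1+|z|))\to\infty$. Along this sequence, \eqref{thin} gives
\[
b_i/L=b(r_i)-b(R_{i+1})=o(b_i)\log(r_i/R_{i+1}),
\]
so $r_i/R_{i+1}\to\infty$. Potter's bounds give $b(r)\le C\ell_\eps(r/r_\eps)^{H/2}\le C\ell_\eps v(r)/\eps$, so that
\[
\eps|z|/v(r_i)\le C\ell_\eps|z|/b_i\to0 .
\]
Lemma \ref{lem:annulus} then applies to $A_i$, and both parts of \eqref{block} hold eventually. This contradiction proves the claim.

Let $n$ be the number of indices $i\ge0$ with $b_i\ge K(m+\ell_\eps(1+|z|))$. If $\Lambda(B(\delta))\le m$, then $\Lambda(A_i)\le ab_i$ for all $i<n$. By \eqref{block} and Lemma \ref{lem:gauss}(iii), this has probability at most $L^{-5n/3}$. Finally, $L^{-n}=b_n/b(\delta)\le C(m+\ell_\eps(1+|z|))/\tau_\eps$.
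\end{proof}

\begin{proof}[Proof of case b)]
\emph{Sojourns of typical size.} Fix $|z|<1$ and an interior point $s$ of $D$. Choose $r$ with $r/r_\eps\to\infty$ so slowly that $b(r)=o(\tau_\eps)$. By \eqref{mean}, \eqref{delta} and the trivial bound $\Lambda(B(r_\eps))\le C\ell_\eps$, the sets $B(r)$ and $(D-s)\setminus B(\delta)$ contribute $o(\tau_\eps)$ to $\E_{\eps z}\Lambda(D-s)$. Apply Lemma \ref{lem:annulus} with $R=\delta$ and $\vartheta=1$. Under $\PP_{\eps z}$, the variable $2\Lambda(D-s)/\tau_\eps$ converges to the law with density $xe^{-x}$.

Now use \eqref{palm} with the bounded function $x^{-1}\mathbf 1_{\{x>a\}}$ of $x=2\Lambda/\tau_\eps$. For every $a>0$,
\begin{equation}\label{bulkb}
\frac{\tau_\eps}2\,\PP\big(2\Lambda(D)/\tau_\eps>a\big)\longrightarrow|D|\,e^{-a}.
\end{equation}
Letting $a\downarrow0$ gives the lower bound in \eqref{hit}.

\emph{Short sojourns.} Let $D$ be a cube, and let $D'$ be the set of its points within distance $\delta$ of $\partial D$. We can cover $D'$ by $C\delta^{1-d}$ balls of radius $\delta$. Since $\eps<v(\delta)$, \eqref{crude} gives
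\[
\PP(\Ex\cap D'\ne\emptyset)\le C\delta/\ell(\delta)\le C\delta^{3/4}=o(1/\tau_\eps).
\]
Cover $D\setminus D'$ by at most $Cr_\eps^{-d}$ balls $s_j+B(r_\eps)$ with centres in $D\setminus D'$, so that $s_j+B(\delta)\subset D$. Let $N$ be the number of these balls that meet $\Ex$. Consider the event
\[
F_a=\{\Ex\cap D\ne\emptyset,\ \Ex\cap D'=\emptyset,\ \Lambda(D)\le a\tau_\eps\}.
\]
On $F_a$ we have $N\ge1$ and $V(D)\le CNr_\eps^d$, so $1/N\le C\ell_\eps/(\ell_\eps+\Lambda(D))$. Write $1$ as the sum of $1/N$ over the balls that meet $\Ex$, and use $\Lambda(D)\ge\Lambda(s_j+B(\delta))$ in the $j$-th term. With $F=\{\Ex\cap B(r_\eps)\ne\emptyset\}$ and $\Lambda_\delta=\Lambda(B(\delta))$, stationarity and $r_\eps^{-d}\ell_\eps=\eps^{-\nu}$ give
\begin{equation}\label{short}
\PP(F_a)\le C\eps^{-\nu}\,\E\left[\frac{\mathbf 1_F\,\mathbf 1_{\{\Lambda_\delta\le a\tau_\eps\}}}{\ell_\eps+\Lambda_\delta}\right].
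\end{equation}
Condition on $Z(0)=\eps z$ and apply H\"older's inequality with exponents $10$ and $10/9$. For $m\ge\ell_\eps$, \eqref{crude} and Lemma \ref{lem:lower} yield
\[
\PP(F,\ \Lambda_\delta\le m)\le C\eps^\nu\int e^{-c|z|^2}\Big(\frac{m+\ell_\eps(1+|z|)}{\tau_\eps}\Big)^{3/2}dz\le C\eps^\nu(m/\tau_\eps)^{3/2}.
\]
Split \eqref{short} according to the smallest $m=2^j\ell_\eps$, $j\ge0$, with $\Lambda_\delta\le m$. For small $\eps$,
\[
\PP(F_a)\le C\sum_{j\ge0:\ 2^j\ell_\eps\le2a\tau_\eps}\frac{(2^j\ell_\eps)^{1/2}}{\tau_\eps^{3/2}}\le\frac{C\sqrt a}{\tau_\eps},
\]
where $C$ does not depend on $a$. Together with \eqref{bulkb}, this gives
\[
\limsup_{\eps\to0}\tau_\eps\PP(\Ex\cap D\ne\emptyset)\le2|D|+C\sqrt a .
\]
Letting $a\downarrow0$ proves \eqref{hit}. The exponential limit follows on dividing \eqref{bulkb} by \eqref{hit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}

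\begin{proof}
a) Choose a closed cube $I$ in the interior of $D$, so small that $\PP(\min_IU>0)>0$. We have $\E V(I)\sim c_\nu\eps^\nu|I|$. Since $\tau(0)<\infty$, \eqref{palm} and \eqref{mean} give $\E V(I)^2\le C\eps^{2\nu}$. Hence $\PP(V(I)>0)\ge c$ for all small $\eps$, and by compactness $Z$ has a zero in $I$ with positive probability.

By independence, with positive probability there is such a zero and $\min_IU>0$. Almost surely $Z$ does not vanish at any point with rational coordinates. On this event, $S$ tends to infinity along rational points approaching the zero. Both assertions follow.

b) In both cases $p$ is regularly varying at zero with index $\kappa$, and $p(\eps)\to0$. By \eqref{hit}, $Z$ almost surely has no zero, so $S$ is continuous.

Let $g$ be a deterministic continuous function whose zero set has volume zero. We claim that
\begin{equation}\label{variable}
\frac{\PP(|Z(s)|<\eps g(s)\text{ for some }s\in D)}{p(\eps)}\longrightarrow\int_{D\cap\{g>0\}}g(s)^\kappa\,ds .
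\end{equation}
For the upper bound, cover $D$ by the cubes of a fine grid and replace $g$ on each cube by its maximum. Then use a union bound, \eqref{hit} and the regular variation of $p$.

For the lower bound, use the grid cubes contained in $D$ and replace $g$ on each by its minimum. For two such cubes $I,I'$ and a fixed $K$, apply \eqref{hit} at level $K\eps$ to $I$, $I'$ and $I\cup I'$. By inclusion and exclusion, the probability that $|Z|$ falls below $K\eps$ in both cubes is $o(p(\eps))$. Bonferroni's inequality now gives the lower Riemann sum. Refining the grid proves \eqref{variable}.

Take $\eps=\sqrt\nu/u$. Up to a null set, $M(D)>u$ if and only if $|Z(s)|<\eps U(s)$ for some $s\in D$. The process $U$ is independent of $Z$, and its zero set has volume zero almost surely. We may therefore condition on $U$ and use \eqref{variable}. By \eqref{hit} and Potter's bounds,
\[
\PP\Big(\inf_D|Z|<\eps x\Big)\le C(1+x)^{\kappa+1}p(\eps)
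\]
for all $x\ge0$ and all small $\eps$. Since $\sup_D|U|$ has moments of every order, dominated convergence gives \eqref{maxtail}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{lem}\label{lem:far}
Assume (A3) and let $q>1$. There is $R$ with the following property. Let $A_1,\dots,A_n$ be sets at mutual distance at least $R$. Let $F_i\ge0$ depend only on the restriction to $A_i$ of a fixed finite family of independent copies of $G$. Then
\[
\prod_i\big(\E F_i^{1/q}\big)^q\le\E\prod_iF_i\le\prod_i\big(\E F_i^q\big)^{1/q}.
\]
\end{lem}

\begin{proof}
Let $k$ be a symmetric probability density in the Schwartz class whose Fourier transform is supported in $B(1)$. Put $f^{R}(\xi)=\int f(\xi-\zeta/R)k(\zeta)\,d\zeta$. The covariance with spectral density $f^R$ vanishes at distances $R$ and larger.

By (A3), the ratio $f(\xi-\zeta)/f(\xi)$ is at most $C(1+|\zeta|)^C$, and it tends to one uniformly in $\xi$ as $\zeta\to0$. Hence $q^{-1/2}f\le f^R\le q^{1/2}f$ for large $R$. Linear functionals of the values on different $A_i$ are uncorrelated under $f^R$. Under $f$, the variance of their sum thus lies between $1/q$ and $q$ times the sum of their variances. Apply \eqref{cdp} and its reverse form.
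\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix $q>1$ and $L>0$, and take $R$ from Lemma \ref{lem:far}. Place $n=\lfloor T/(L+R)\rfloor^d$ cubes of side $L$ in $[0,T]^d$, on a regular grid with gaps $R$. Put $P_T=\PP(M([0,L]^d)>u_T)$. The probability that $S\le u_T$ on all these cubes lies between $(1-P_T)^{nq}$ and $(1-P_T)^{n/q}$. By \eqref{maxtail}, $nP_T\to xL^d/(L+R)^d$.

The rest of $[0,T]^d$ is covered by $n$ translates of the region $[0,L+R]^d\setminus[0,L]^d$ and by $O(T^{d-1})$ unit cubes. By \eqref{maxtail}, the probability of an exceedance there is at most $x(1-L^d/(L+R)^d)+o(1)$. Let $T\to\infty$, then $L\to\infty$, and finally $q\downarrow1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}

For a bounded function $g\ge0$ with bounded support, set
\[
\Phi_f(g)=\log\E\exp\int\frac{g(s)}{|Z(s)|}\,ds ,
\]
where the components of $Z$ are independent with spectral density $f$. Here we do not require unit variance. We abbreviate this to $\Phi_m$ for the Mat\'ern density $f_m(\xi)=(m^2+|\xi|^2)^{-d/2-\psi}$. For $\psi<d$, define
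\begin{equation}\label{Ldef}
\theta=\frac d{d-\psi},\qquad\mathcal L=\sup_{m>0,\ T>0}T^{-d}\,\Phi_m(\mathbf 1_{[0,T]^d}).
\end{equation}

\begin{lem}\label{lem:pressure}
Under the assumptions of Theorem \ref{thm:avg} a), we have $0<\mathcal L<\infty$. Moreover, for every Riemann integrable $g\ge0$ with bounded support,
\[
\lim_{\lambda\to\infty}\lambda^{-\theta}\Phi_f(\lambda g)=\mathcal L\,c_0^{-\theta/2}\int g^\theta .
\]
\end{lem}

\begin{proof}
Expand the exponential in a power series and write $1/|z|=\int_0^\infty\mathbf 1_{\{|z|\le1/t\}}dt$. This represents $\exp\int g/|Z|$ as a positive mixture of indicators of symmetric convex sets. Anderson's inequality and the Gaussian correlation inequality give, respectively,
\begin{equation}\label{mono}
\Phi_f\le\Phi_{f'}\ \text{ if }f\ge f',\qquad\Phi_f(g+g')\ge\Phi_f(g)+\Phi_f(g').
\end{equation}
Clearly also $\Phi_{af}(g)=\Phi_f(g/\sqrt a)$ for $a>0$.

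\emph{Step 1: cubes and Mat\'ern densities.} Dilating space by $T$ turns a process with density $f_m$ into $T^\psi$ times a process with density $f_{mT}$. Hence
\begin{equation}\label{scaling}
\Phi_m(\lambda\mathbf 1_{[0,a]^d})=\Phi_{m/T}(\mathbf 1_{[0,aT]^d}),\qquad T^d=\lambda^\theta .
\end{equation}
The right side is at most $\mathcal L\,(aT)^d$. On the other hand, fix $m',T'>0$. Once $m/T\le m'$, \eqref{mono} and stationarity show that the right side is at least $\lfloor aT/T'\rfloor^d\,\Phi_{m'}(\mathbf 1_{[0,T']^d})$. Taking the supremum over $m'$ and $T'$, we obtain
\begin{equation}\label{cube}
\lambda^{-\theta}\Phi_m(\lambda\mathbf 1_I)\longrightarrow\mathcal L\,|I|
\end{equation}
for every cube $I$ and every $m>0$.

The constant $\mathcal L$ is positive by definition. To see that it is finite, take $m=1$ and $I=[0,1]^d$. Testing against a bump function, as in \eqref{dual}, shows that the conditional standard deviation of a component of $Z(s)$, given $Z(s_1),\dots,Z(s_k)$, is at least $c\min_j|s-s_j|^\psi$. Since $\nu\ge2$, Anderson's inequality bounds the conditional mean of $1/|Z(s)|$ by $C(\min_j|s-s_j|)^{-\psi}$. The set where this minimum is below $t$ has volume at most $Ckt^d$. As $\psi<d$, the integral of the bound over $I$ is at most $Ck^{\psi/d}$. Therefore
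\[
\E\Big(\int_I\frac{ds}{|Z(s)|}\Big)^k\le C^k(k!)^{\psi/d}.
\]
Summing the exponential series gives $\Phi_1(\lambda\mathbf 1_I)\le C\lambda^\theta$ for $\lambda\ge1$. By \eqref{cube}, $\mathcal L<\infty$.

By monotonicity in $g$, it now suffices to treat a step function $g=\sum_jg_j\mathbf 1_{I_j}$, where the cubes $I_j$ partition a cube $I$. Fix $q>1$.

\emph{Step 2: lower bound.} For large $K$ we have $f\le qc_0f_1+f\mathbf 1_{\{|\xi|\le K\}}$. The second summand is the spectral density of a process with smooth paths. On $I$, each such path agrees with a function in $C_c^\infty(\R^d)$, and hence with an element of the Cameron--Martin space of $qc_0f_1$. For an even functional $F\ge0$ and an element $w$ of that space, the Cameron--Martin formula gives $\E F(Z+w)\ge e^{-\|w\|^2/2}\E F(Z)$. Averaging over the smooth process and using \eqref{mono}, we find
\[
\Phi_f(\lambda g)\ge\Phi_1\big(\lambda g/\sqrt{qc_0}\big)-C\ge\sum_j\Phi_1\big(\lambda g_j\mathbf 1_{I_j}/\sqrt{qc_0}\big)-C,
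\]
with $C$ independent of $\lambda$. Apply \eqref{cube} and let $q\downarrow1$.

\emph{Step 3: upper bound.} Shrink each $I_j$ to a slightly smaller concentric cube $I_j'$, and let $J=I\setminus\bigcup_jI_j'$. By \eqref{mono} and \eqref{cube}, for every $m$,
\[
\Phi_m(\lambda\mathbf 1_J)\le\Phi_m(\lambda\mathbf 1_I)-\sum_j\Phi_m(\lambda\mathbf 1_{I_j'})=(\mathcal L|J|+o(1))\lambda^\theta .
\]
Since $f$ is continuous and positive, $f\ge c_0f_m/q$ for all large $m$. Dilation by $m$ reduces $f_m$ to $f_1$ and multiplies the gaps between the $I_j'$ by $m$. For large $m$, Lemma \ref{lem:far} therefore applies to these cubes under $f_m$. Let $q'=q/(q-1)$. The ordinary H\"older inequality followed by Lemma \ref{lem:far} gives
\[
\Phi_m(\lambda g)\le q^{-2}\sum_j\Phi_m(q^2\lambda g_j\mathbf 1_{I_j'})+\frac1{q'}\Phi_m(q'\lambda\|g\|_\infty\mathbf 1_J).
\]
Consequently,
\[
\limsup_{\lambda\to\infty}\lambda^{-\theta}\Phi_f(\lambda g)\le\mathcal L\,(q/c_0)^{\theta/2}\Big(q^{2\theta-2}\int g^\theta+(q')^{\theta-1}\|g\|_\infty^\theta|J|\Big).
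\]
Let $|J|\to0$ and then $q\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
For an integrable function $w$ on $D$, write $\|w\|_\rho^2=\int_D\int_D\rho(s-t)w(s)w(t)\,ds\,dt$. Put $\Sigma=\|\,1/|Z|\,\|_\rho$, which is finite almost surely. Conditioning on $Z$ shows that
\begin{equation}\label{product}
\int_DY(s)\,ds\ \text{ has the law of }\ \sqrt\nu\,\Sigma\,\zeta,
\end{equation}
where $\zeta$ is standard normal and independent of $\Sigma$.

a) Let $\mathcal G$ be the family of functions
\[
g(s)=\|w\|_\rho^{-1}\int_D\rho(s-t)w(t)\,dt,
\]
with $w\ge0$ integrable and nonzero. These functions are nonnegative because $\rho\ge0$. By the Cauchy--Schwarz inequality they are bounded by one and equicontinuous, and $\|w\|_\rho=\sup_{g\in\mathcal G}\int_Dgw$ for all integrable $w\ge0$. The exponents $\theta$ and $d/\psi$ are conjugate, so
\[
\Sigma=\sup_{g\in\mathcal G}\int_D\frac{g(s)}{|Z(s)|}\,ds,\qquad\sup_{g\in\mathcal G}\|g\|_{L^\theta(D)}=\mathcal N_D .
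\]
Given $\gamma>0$, the Arzel\`a--Ascoli theorem provides $g_1,\dots,g_n\in\mathcal G$ such that each $g\in\mathcal G$ is at most $g_j+\gamma$ on $D$ for some $j$. Thus, for every $g\in\mathcal G$,
\[
\Phi_f(\lambda g\mathbf 1_D)\le\log\E e^{\lambda\Sigma}\le\log n+\max_j\Phi_f\big(\lambda(g_j+\gamma)\mathbf 1_D\big).
\]
Lemma \ref{lem:pressure} gives $\log\E e^{\lambda\Sigma}\sim\mathcal L\,(a\lambda)^\theta$, where $a=\mathcal N_D/\sqrt{c_0}$.

By Kasahara's Tauberian theorem \citep[Theorem 4.12.7]{BGT87}, if a nonnegative variable satisfies $\log\E e^{\lambda\Sigma}\sim A\lambda^\theta$ with $A>0$ and $\theta>1$, then $\log\PP(\Sigma>x)\sim-\sup_{\lambda>0}(\lambda x-A\lambda^\theta)$. Define
\begin{equation}\label{Cdef}
\mathcal I=\frac\psi d\,(\theta\mathcal L)^{1-d/\psi},\qquad
\mathcal C=\min_{x>0}\Big(\frac1{2x^2}+\mathcal I\,x^{d/\psi}\Big).
\end{equation}
Then $\log\PP(\Sigma/a>x)\sim-\mathcal Ix^{d/\psi}$. Laplace's method for the product of the independent variables $\Sigma/a$ and $\zeta$ yields
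\[
\log\PP(\zeta\,\Sigma/a>t)\sim-\min_{x>0}\Big(\frac{t^2}{2x^2}+\mathcal Ix^{d/\psi}\Big)=-\mathcal C\,t^{2d/(d+2\psi)}.
\]
In view of \eqref{product}, taking $t=u/(a\sqrt\nu)$ proves \eqref{avg}.

b) We may assume that the origin is an interior point of $D$. Choose a non-integer $\psi'\in(d,\psi)$. The decay of $f$ implies that $Z$ has paths in the H\"older space $C^{\psi'}(B(1))$. Choose $K$ so that their norm is at most $K$ with probability at least $1/2$.

For small $r$, consider the event that this norm is at most $K$ and that all derivatives of $Z$ at the origin, of order less than $\psi'$, have norm at most $r^{\psi'}$. These derivatives, including $Z(0)$, form a fixed finite-dimensional centred Gaussian vector. By the Gaussian correlation inequality, the event has probability at least $cr^C$. On it, Taylor's formula gives $|Z|\le Cr^{\psi'}$ on $B(r)$. Since $\rho\ge0$ everywhere and $\rho\ge1/4$ on $B(2r)$,
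\[
\Sigma\ge\frac12\int_{B(r)}\frac{ds}{|Z(s)|}\ge c\,r^{d-\psi'}.
\]
As $\psi'>d$, we obtain $\PP(\Sigma>u)\ge u^{-C}$ for large $u$. The result follows from \eqref{product} by restricting to $\zeta>1$.
\end{proof}

\end{document}
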